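# Clustering on Sliding Windows: A Space Threshold at 2k − 1 Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

The first polylogarithmic-space algorithm for $k$-median on sliding windows, due to Braverman, Lang, Levin and Monemizadeh [8], returns $2k$ centers. Later algorithms return exactly $k$, which suggests that the factor of two was a by-product of the proof. We show that it marks a threshold of the problem itself.

Let $W$ be the window size and $\Delta\ge W$ the aspect ratio, with $\log\Delta$ at most a small power of $W$. Fix $k\ge2$, the dimension, and a sufficiently large approximation ratio. The optimal space is $\Theta(\log W\log\Delta)$ bits with any number of centers from $k$ to $2k-2$. With $2k-1$ centers it falls to $\Theta(\log\log W\cdot\log\Delta)$ bits, and no constant number of further centers lowers it again. For growing $k$ and dimension, we determine the trade-off between centers and space up to a factor $O(\log^2k)$. Our space bounds are linear in $\log\Delta$, whereas earlier bounds are at least quadratic.

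## 1 Introduction

In the sliding window model [12], an algorithm reads a stream once and answers questions about its $W$ latest elements. The study of $k$-median in this model began with Babcock, Datar, Motwani and O'Callaghan [2], whose algorithm needs space polynomial in $W$.

Braverman et al. [8] reached polylogarithmic space by making two concessions. First, they return $2k$ centers, so that $k$ of them can absorb expired points. Second, they assume that the optimal cost is polynomially bounded. They support this assumption with a lower bound of $\Omega(W)$ bits for points on a line whose aspect ratio $\Delta$ is exponential in $W$.

The first concession was soon removed [9], but the price of removing it seems not to have been examined. The lower bound does not settle the matter: it amounts to $\Omega(\log\Delta)$ bits, the length of a single point of the grid. We therefore ask:

> How many bits does $k$-median on sliding windows require, and how many does each extra center save?

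### 1.1 Our Contribution

Let $D$ be the doubling dimension and $L=\log(WΔ)$. Up to a factor $O(\log^2k)$, the number of bits needed for a constant-factor approximation with $k+s=O(k)$ centers is

$$
k\Big(D+\log\log W+\frac{\log W}{s+1}\Big)L\quad\text{if } s\le k-2,
\qquad
k\,(D+\log\log W)\,L\quad\text{if } s\ge k-1 .
$$

Theorems 4 and 11 give the precise statements. For exactly $k$ centers the gap between them is $O(\log k)$, and for fixed $k$ they match.

The term that vanishes at $2k-1$ pays for timestamps. We show that $O(\log\log W)$ bits per stored point suffice to narrow the set of unexpired stored points down to two possibilities. We solve both, and arrange for the two solutions to share a center. For fixed $k$ and $D$ and polynomial $\Delta$, this takes $O(\log W\log\log W)$ bits. That is less than the $\Omega(\log^2W)$ bits needed to approximate the number of ones in a window of bits [12].

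### 1.2 Related Work

Exactly $k$ centers were obtained in [9], and space linear in $k$ in [5]. Epasto, Mahdian, Mirrokni and Zhong [13] reached ratio $1+\epsilon$, and Woodruff, Zhong and Zhou [20] improved their space bound. Each of these bounds allows at least $\log\Delta$ stored points, hence at least $\log^2\Delta$ bits. Our improvement concerns space only: our ratio is a large constant, we use exhaustive search, and the ambient metric must be known. The bit complexity of clustering has been studied offline [21] and in insertion-only streams [11, 19], where points are stored as offsets from approximate centers.

| Reference | Metric | Ratio | Centers | Space |
|---|---|---|---|---|
| [8] | General | 35 | $2k$ | $O(k^2\log^{10}W)$ points |
| [9] | General | $O(1)$ | $k$ | $O(k^3\log^6W)$ points |
| [5] | General | $O(1)$ | $k$ | $k\,\mathrm{polylog}(W\Delta)$ points |
| [20] | Euclidean | $1+\epsilon$ | $k$ | $k\epsilon^{-4}\,\mathrm{polylog}(W\Delta/\epsilon)$ points |
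| This work | Doubling | $O(1)$ | $k$ | $\tilde\Theta(k(D+\log W)L)$ bits |
| This work | Doubling | $O(1)$ | $2k-1$ | $\tilde\Theta(k(D+\log\log W)L)$ bits |

*Table 1: $k$-median on sliding windows. The first two rows assume polynomially bounded cost. The tilde hides powers of $\log k$ only.*

Several of our tools are borrowed. Sampling a point according to the points that follow it is the approach of [1, 6, 20], and our rule is a relative of Meyerson's [17]. Our weights are historic inverse probabilities in the sense of Cohen [10]. Lemma 8 uses the radii of Mettu and Plaxton [16] and their relation to the optimal cost [3]. Hierarchies of nets appear in [15], and relative encoding of points in [14]. Lemma 10 adapts the fingerprinted tries of Belazzougui, Boldi, Pagh and Vigna [4] to a changing set of timestamps. Lemma 12 uses the greater-than argument of [18], which was applied to sliding windows in [7].

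**Outline.** Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 gives the lower bounds.

## 2 Preliminaries

### 2.1 The k-Median Problem

Let $(X,d)$ be a finite metric space, known to the algorithm, whose nonzero distances lie in $[1,\Delta]$. Its doubling dimension is at most $D$, where $D\ge1$. We use this only through the fact that a ball of radius $O(r)$ contains at most $2^{O(D)}$ points with pairwise distances at least $r$.

For a multiset $P$, let $\mathrm{COST}(P,C)=\sum_{p\in P}d(p,C)$. Let $\mathrm{OPT}(P,k)$ be its minimum over $C\subseteq X$ with $|C|\le k$. Centers need not be input points, as in the lower bound of [8].

### 2.2 Sliding Windows Model

The stream is $p_1,p_2,\dots$. Its last $W$ points (all of them, if there are fewer) are *active* and form the multiset $P$. We write $\mathrm{OPT}=\mathrm{OPT}(P,k)$ and let $C^*$ attain it. We assume that $k\le W$ and that $W$ exceeds a sufficiently large constant. Logarithms are binary.

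**Definition 1.** An *$\alpha$-approximation with $k+s$ centers* is a randomized algorithm that, for each fixed stream and each fixed time, returns with probability at least $2/3$ a set $C$ with $|C|\le k+s$ and $\mathrm{COST}(P,C)\le\alpha\cdot\mathrm{OPT}$. Its *space* is the worst-case number of bits retained between arrivals.

### 2.3 Nets and Nodes

For each integer $i$, fix a maximal set $X_i\subseteq X$ with pairwise distances at least $2^i$. Then $X_i=X$ for $i\le0$. We take the same singleton for all $i$ with $2^i>\Delta$.

A *node* is a pair $u=(x,i)$ with $x\in X_i$. It has *height* $i$ and *size* $\|u\|=2^i$, and distances to $u$ are measured to $x$. Its parent $u^+$ is a fixed nearest node of height $i+1$, so $d(u,u^+)\le2\|u\|$.

For a point $p$, let $p^{(i)}=(p,i)$ if $i\le0$. For $i>0$, let $p^{(i)}$ be the ancestor of $(p,0)$ at height $i$. In both cases $d(p,p^{(i)})\le2\cdot2^i$.

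**Definition 2.** Write $u\preceq v$ if $d(u,v)\le6(\|v\|-\|u\|)$. Call $u$ and $v$ *apart* if $d(u,v)>6(\|u\|+\|v\|)$. The *width* of a family of nodes is the largest number of its members that are pairwise apart.

**Lemma 3.**

(a) *The relation $\preceq$ is a partial order, $u\preceq u^+$, and $u\preceq v$ implies $u^+\preceq v^+$.*

(b) *Width does not increase when all nodes are replaced by their parents, or when we add a node $v$ such that $u\preceq v$ for some member $u$.*

(c) *A family of width at most $K$ has a **skeleton**: a subfamily $Z$ with $|Z|\le K$ such that each member $u$ has a partner $z\in Z$ with $\|z\|\le\|u\|$ and $d(u,z)\le12\|u\|$.*

*Proof.* The first two claims of (a) follow from the definitions and the triangle inequality. If $u\preceq v$ and $u\ne v$, then $\|v\|\ge2\|u\|$, so
$$d(u^+,v^+)\le6(\|v\|-\|u\|)+2(\|u\|+\|v\|)\le12(\|v\|-\|u\|).$$
For (b), if $u\preceq v$, then every node apart from $v$ is apart from $u$. For (c), take the nodes in order of increasing size, and select each one that is apart from all those already selected. ∎

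## 3 A constant-factor algorithm with k + s centers

**Theorem 4.** *There is an absolute constant $\alpha_0$ with the following property. There is an $\alpha_0$-approximation with $2k-1$ centers that uses*
$$O\big(k\log(2k)\,(D+\log k+\log\log W)\,L\big)$$
*bits. For $0\le s\le k-2$, there is an $\alpha_0$-approximation with $k+s$ centers that uses an additional $O\big(\frac{k\log(2k)}{s+1}L\log W\big)$ bits.*

**Overview of Algorithm 1.** We start a new instance every $W$ steps and discard it after $2W$ steps. The older live instance has seen the whole window. We may therefore assume that the stream is $p_1,\dots,p_N$ with $N\le2W$. Put
$$A=4\lceil\log W\rceil,\qquad \ell_{\min}=-2\lceil\log W\rceil,\qquad \ell_{\max}=A+\lceil\log\Delta\rceil+1 .$$

Each time $t$ receives an independent *rank* $a_t\in\{0,\dots,A\}$, with $\Pr[a_t\ge j]=2^{-j}$ for $0\le j\le A$. At *level* $\ell$, time $t$ is represented by the node
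$$v_t(\ell)=p_t^{(\ell-a_t)} .$$
Thus a point is stored more coarsely as its level rises. It is dropped once the node of a later point lies below its own. The level never exceeds $\ell_{\max}$, where the width is one.

**Algorithm 1 (update on the arrival of $p_N$).**

1. Draw $a_N$. Set $S=\emptyset$ and $\ell=\ell_{\min}$.
2. For $t=N$, and then for each entry $t$ of the old list from newest to oldest:
   - Set $\ell_t=\ell$.
   - If $v_q(\ell)\preceq v_t(\ell)$ for some $q\in S$, *reject* $t$.
   - Otherwise *keep* $t$: add it to $S$, and increment $\ell$ while $\{v_q(\ell):q\in S\}$ has width greater than $2k$.
3. The new list consists of the triples $(a_t,\ell_t,v_t(\ell_t))$ for $t\in S$, in order.

The list does not contain the times themselves. We deal with them, and with the output, in the proof of Theorem 4.

**Analysis.** We first check that the list contains everything the update needs. The *full scan* is Step 2 applied to all of $t=N,\dots,1$.

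**Lemma 5.** *In the full scan, $\ell_t$ is the least $\ell\ge\ell_{\min}$ at which $\{v_q(\ell):t<q\le N\}$ has width at most $2k$. Time $t$ is rejected exactly when $v_q(\ell_t)\preceq v_t(\ell_t)$ for some $q>t$. Algorithm 1 can be executed from its list, and it produces the same list as the full scan.*

*Proof.* By Lemma 3(a), the node of a rejected time stays above the node of a kept time at all higher levels. Adding it to $S$ would therefore change no subsequent test and, by Lemma 3(b), no subsequent width. This proves the first two statements.

They imply that, as $N$ grows, $\ell_t$ never decreases and a rejected time remains rejected. Previously rejected times can thus be skipped. For the other old times, every node we need is the stored node or one of its ancestors. ∎

Let $b_t$ be the least rank with which the full scan would keep $t$, or $\infty$ if there is none. Both $\ell_t$ and $b_t$ depend only on the ranks of later times. Since $u\preceq u^+$, time $t$ is kept exactly when $a_t\ge b_t$.

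The next two lemmas bound the space.

**Lemma 6.** *For each $N$, the list has $O(kL)$ entries with probability $1-O(W^{-3})$.*

*Proof.* Let $K=2k+1$, which bounds the width throughout the scan. Let $n_i(S,\ell)$ be the largest number of times $q\in S$ with $\ell-a_q\le i$ whose points $p_q$ have pairwise distances greater than $64\cdot2^i$. Define
$$\Phi=\sum_{i=\ell_{\min}-A}^{\ell_{\max}}n_i(S,\ell).$$

Fix a skeleton of the current nodes, and let $z_i$ be the number of its members of height $i$. Consider a set of times attaining $n_{i+1}(S,\ell)$, and replace each by its partner. Each underlying point moves by at most $(2+12+2)2^{i+1}$, so the new points have pairwise distances greater than $64\cdot2^i$. In particular the partners are distinct. Hence every $n_i$ is at most $K$, and $\Phi=O(kL)$.

Discarding the partners of heights $i$ and $i+1$ gives
$$n_i(S,\ell+1)\ge n_{i+1}(S,\ell)-z_i-z_{i+1}.$$
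Summing over $i$, an increment of $\ell$ lowers $\Phi$ by at most $3K$. There are $O(L)$ increments, and adding a time to $S$ never lowers $\Phi$.

Call $t$ *fresh* if $a_t\ge b_t+5$. We claim that adding a fresh $t$ raises $n_i$ for $i=\ell_t-a_t$. If it does not, some $q\in S$ has height at most $i$ and $d(p_q,p_t)\le64\cdot2^i$. Then
$$d\big(v_q(\ell_t),p_t^{(i+5)}\big)\le(2+64+64)2^i\le6(2^{i+5}-2^i).$$
So $t$ would be rejected with rank $a_t-5\ge b_t$, a contradiction. Consequently the number of fresh times is always at most some $F=O(kL)$.

Now reveal the ranks from newest to oldest. Given the later ranks, a kept time with $b_t\le A-5$ is fresh with probability $1/32$. Let $H$ count the kept times with $b_t\le A-5$, and let $H'$ count the fresh times. Then $\mathbb E[(64/63)^H2^{-H'}]=1$, because the factor contributed by each time has conditional mean one. Since $H'\le F$, Markov's inequality gives $H=O(F+\log W)$ with probability at least $1-W^{-3}$.

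Any other kept time has rank above $A-5$. The probability that such a rank occurs at all is $O(W^{-3})$. ∎

**Lemma 7.** *A list with $n$ entries can be stored in $O((n+kL)(D+\log k+\log\log W))$ bits.*

*Proof.* Let $V_\ell=\{v_t(\ell):t\text{ kept},\ \ell_t\le\ell\}$. Without its oldest member this family has width at most $2k$, so it has a skeleton $Z_\ell$ of at most $2k+1$ nodes.

A node of $V_{\ell_{\max}}$ is determined by its rank. For $\ell<\ell_{\max}$, a node $u\in V_\ell$ has $u^+\in V_{\ell+1}$, so $u$ lies within $26\|u\|$ of some $z\in Z_{\ell+1}$. Given $Z_{\ell+1}$, we describe $u$ by three items:

- the index of $z$;
- the rank, which determines the height of $u$;
- the index of $u$ among the $2^{O(D)}$ nodes of that height within $26\|u\|$ of $z$.

We describe $Z_{\ell_{\max}},\dots,Z_{\ell_{\min}}$ in this way, followed by the entries of the list. The levels $\ell_t$ are monotone, so their differences take $O(n+L)$ bits in unary. ∎

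We turn to the approximation ratio. Put $w_t=2^{b_t}$ if $t$ is kept and $w_t=0$ otherwise. Given the later ranks, $w_t$ has mean one if $b_t<\infty$ and is zero otherwise. For a kept time, $b_t$ can be found from the list by testing the ancestors of the stored node $v_t=v_t(\ell_t)$.

Let $\delta_t(C)=\max\{0,\,d(v_t,C)-2\|v_t\|\}$, so that
$$d(p_t,C)-4\|v_t\|\le\delta_t(C)\le d(p_t,C).\tag{1}$$

We run $m=\Theta(\log 2k)$ independent copies of Algorithm 1, with a sufficiently large implied constant. Let $\mathrm{EST}(C)$ be the average over the copies of $\sum_{t\text{ active}}w_t\delta_t(C)$. For each fixed $C$, (1) gives
$$\mathbb E[\mathrm{EST}(C)]\le\mathrm{COST}(P,C).\tag{2}$$

We need a converse that holds for all $C$ at once. Let $\ell^*\ge\ell_{\min}$ be the least integer for which $\lambda=2^{\ell^*}$ is at least $2\,\mathrm{OPT}/k$. Then $k\lambda\le4\,\mathrm{OPT}+1/W$. Let $B(p,r)$ denote the multiset of active points within distance $r$ of $p$.

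**Lemma 8.** *There is a partition of $P$ into at most $7k$ groups $G$, with leaders $f_G$, such that*
$$\sum_G\sum_{p\in G}d(p,f_G)\le11k\lambda
\qquad\text{and}\qquad
\Big|B\Big(p,\frac{\lambda}{2|G|}\Big)\Big|<2|G|\ \text{ for all }p\in G.$$

*Proof.* Let $r(p)=\min\{r>0:r\,|B(p,r)|\ge\lambda\}$. In an optimal cluster with center $c$, size $n$ and cost $\gamma$, at least half the points are within $2\gamma/n$ of $c$. Each of its points therefore satisfies $r(p)\le d(p,c)+2\gamma/n+2\lambda/n$. Summing,
$$\sum_{p}r(p)\le3\,\mathrm{OPT}+2k\lambda\le3.5\,k\lambda .$$

Process the points in order of increasing $r(p)$, making $p$ a leader unless an earlier leader is within $3r(p)$. The balls $B(f,r(f))$ of the leaders are disjoint. Put each ball in the group of its leader. Assign every remaining point $p$ to an earlier leader within $3r(p)$.

Every $p$ in the group $G$ of $f$ has $r(p)>r(f)/2$. This is clear for the points assigned last. If a point of the ball had $r(p)\le r(f)/2$, then a leader preceding $f$ would lie within $r(f)+3r(p)<3r(f)$ of $f$, which is impossible.

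It follows that $d(p,f)\le3r(p)$, which gives the first inequality. Also $|G|\ge\lambda/r(f)$, so $r(p)>\lambda/(2|G|)$. This gives the second inequality. It also shows that each group contributes at least $\lambda/2$ to $\sum_p r(p)$, so there are at most $7k$ groups. ∎

**Lemma 9.** *With probability at least $0.99$, every nonempty $C\subseteq X$ satisfies*
$$\mathrm{COST}(P,C)\le16\,\mathrm{EST}(C)+O(\mathrm{OPT}+1/W).$$

*Proof.* Fix one copy and one group $G$, with leader $f$ and size $n$. We identify points with their arrival times. Put
$$\rho=\rho_G=\frac1n\Big(\lambda+2\sum_{p\in G}d(p,f)\Big).$$
The set $G'$ of members within $\rho$ of $f$ has size at least $n/2$. Let $G''$ consist of its oldest $\lceil|G'|/2\rceil$ members. For $t\in G''$, let $E_t$ be the event that
$$\text{(i) }\ell_t\le\ell^*,\qquad\text{(ii) }2^{b_t}\le32n,\qquad\text{(iii) }2^{\ell_t-b_t}\le65\rho .$$
This event depends only on ranks later than $t$. We show that $\Pr[E_t]\ge5/8$.

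*Condition (i).* Call an active time $q$ *far* if $d(p_q,C^*)>4\lambda2^{-a_q}$. This has probability at most $d(p_q,C^*)/(4\lambda)$, so the expected number of far times is at most $k/8$. If $q$ is not far, then $v_q(\ell^*)$ lies within six times its size of a center of $C^*$. Two such nodes with the same center are not apart. Hence, with probability at least $7/8$, the active nodes have width at most $2k$ at level $\ell^*$. Lemma 5 then gives (i).

*Condition (ii).* Choose $j$ with $16n\le2^j<32n$, and note that $j\le A$. Suppose that (i) holds and that $t$ would be rejected with rank $j$. Then $v_q(\ell_t)\preceq p_t^{(\ell_t-j)}$ for some $q>t$. This forces $a_q\ge j$ and
$$d(p_q,p_t)\le8\cdot2^{\ell_t-j}\le\lambda/(2n).$$
By Lemma 8, such a $q$ exists with probability at most $2n2^{-j}\le1/8$.

*Condition (iii).* If $n\le32$, then (i) implies (iii), because $\lambda\le n\rho$. Otherwise $t$ is followed by at least $n/5$ members of $G'$. Each has $2^{a_q}\ge n/32$ with probability at least $16/n$, so with probability at least $7/8$ one of them does. Suppose that $q$ does, and that (i) and (ii) hold. Then $y=\|v_q(\ell_t)\|\le32\rho$. Put $x=2^{\ell_t-b_t}$. Since $t$ would be kept with rank $b_t$,
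$$6(x-y)<d\big(v_q(\ell_t),p_t^{(\ell_t-b_t)}\big)\le2y+2\rho+2x .$$
Hence $x\le65\rho$.

Now let $Y=\sum_{t\in G''}\mathbf 1[E_t]\,w_t$. Then $\mathbb E[Y]\ge n/8$. Given the later ranks, each summand has mean at most $1$ and second moment at most $32n$. Therefore $\mathbb E[Y^2]\le33n^2$.

The average of $m$ independent copies of a nonnegative variable $Y$ falls below $\mathbb E[Y]-\eta$ with probability at most $\exp(-m\eta^2/(2\mathbb E[Y^2]))$. This is the standard consequence of $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So with probability at least $0.99$, the average of $Y$ is at least $|G|/16$ for every group $G$.

By (1) and (iii), each $t$ that contributes to $Y$ has $\delta_t(C)\ge\max\{0,\,d(f,C)-261\rho\}$ for every $C$. Hence
$$\mathrm{COST}(P,C)\le\sum_G|G|\big(d(f_G,C)+\rho_G\big)\le16\,\mathrm{EST}(C)+262\sum_G|G|\rho_G .$$
By Lemma 8, the last sum is at most $29k\lambda$. ∎

To evaluate $\mathrm{EST}$ we must know which entries are active. Two guesses at this are much cheaper than the exact answer.

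**Lemma 10.** *Let $\tau_1<\dots<\tau_n=N$ be a set of times. At each step the new time is appended, and then some older elements, specified by position, are deleted. There is a data structure of $O(n\log\log W+\log W)$ bits that, given $T\in\{1,\dots,N\}$, returns two integers. With probability at least $0.99$, one of them equals $|\{j:\tau_j\ge T\}|$.*

*Proof.* Write times as binary strings of a common length $O(\log W)$. The *label* between two consecutive elements is their longest common prefix. For each label we store only its length and a 7-bit hash, using one pairwise independent hash function. We also store $N$.

When $N+1$ is appended, its predecessor is $N$, so the new label is known. When an interior element is deleted, the new label is the shorter of the two adjacent labels. When the first element is deleted, its label is dropped.

To answer a query we maintain a range of consecutive elements, initially all of them. The invariant is that elements to the left of the range are smaller than $T$ and elements to the right are larger. If the range is a singleton, we stop.

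Otherwise the shortest label $x$ inside the range is the longest common prefix of the whole range. It occurs exactly once, where the next bit changes from 0 to 1. We compare its hash with the hash of the first $|x|$ bits of $T$. If they differ, we stop. If they agree, we continue in the part of the range selected by the next bit of $T$.

Suppose that no comparison errs. Then the invariant is preserved. When we stop, the range is a singleton or has a common prefix that is not a prefix of $T$. So either all of its elements are at least $T$, or none is. We return the two corresponding counts.

An error-free search meets at most one label that is not a prefix of $T$, and this label does not depend on the hash function. The error probability is therefore at most $2^{-7}$. ∎

*Proof of Theorem 4.* We store the $m$ lists as in Lemma 7. If a list ever exceeds the bound of Lemma 6, the instance gives up. By a union bound over times and copies, this has probability less than $0.01$.

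Let $\tau_1<\dots<\tau_n$ be the times kept by at least one copy. Then $n=O(mkL)$ and $\tau_n=N$. We record which copies keep each of them, using $O(\log 2m)$ bits per list entry. Everything so far fits within the first bound of the theorem.

It suffices to return, with probability at least $0.8$, a set $C$ with $\mathrm{EST}(C)\le40\,\mathrm{OPT}$. Lemma 9 then bounds its cost by $O(\mathrm{OPT}+1/W)$. Nonzero costs are at least one and $W$ is large, so the cost is $O(\mathrm{OPT})$, including when $\mathrm{OPT}=0$.

*With $2k-1$ centers.* Cut the stream into blocks of $\lfloor W/2\rfloor$ points and use reservoir sampling in each block. Let $z$ be the sample from the last complete block, or from the whole stream if no block is complete. This takes $O(DL)$ bits. The point $z$ is active, and each active point is chosen with probability at most $3/|P|$.

Form $C_z$ from $C^*$ by replacing the center nearest to $z$ with $z$. The cost rises by at most $|P|\,d(z,C^*)$, whose expectation is at most $3\,\mathrm{OPT}$. Since $z$ is independent of the ranks, (2) and Markov's inequality give $\mathrm{EST}(C_z)\le40\,\mathrm{OPT}$ with probability at least $0.9$.

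Apply Lemma 10 with $T$ the first active time. This yields two computable functions, one of which is $\mathrm{EST}$ with probability at least $0.99$. Minimize each over the sets of at most $k$ centers that contain $z$, and return the union $C$ of the two minimizers. Then $|C|\le2k-1$. Adding centers never increases $\mathrm{EST}$, so $\mathrm{EST}(C)\le\mathrm{EST}(C_z)$.

*With $k+s\le2k-2$ centers.* If $s=0$, store every $\tau_j$. Otherwise maintain a partition of time into intervals that each contain at most $s$ of the $\tau_j$, and store their endpoints and counts. Each new time starts its own interval. Two adjacent intervals are merged whenever their counts sum to at most $s$. In either case we use $O((n/(s+1)+1)\log W)$ bits.

We can now identify a set of stored times that contains all the active ones and at most $s$ expired ones. Let $\mathrm{EST}'\ge\mathrm{EST}$ be the estimate summed over this set. Return its minimizer $C$ among sets of at most $k+s$ centers. By (1), adding the at most $s$ expired points to $C^*$ cancels their terms in every copy. Hence $\mathrm{EST}(C)\le\mathrm{EST}'(C)\le\mathrm{EST}(C^*)$. By (2), this is at most $40\,\mathrm{OPT}$ with probability at least $0.9$. ∎

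## 4 Lower bounds for k-Median with Extra Centers

In this section $X=\{0,\dots,\Delta\}^D$ with the $\ell_\infty$ metric, which has doubling dimension $\Theta(D)$.

**Theorem 11.** *Fix constants $\alpha,\beta\ge1$. Let $k\ge2$, $\Delta\ge W$ and $k\log\Delta\le W^{1/10}$, with $W$ sufficiently large. Every $\alpha$-approximation with $k+s\le\beta k$ centers, $s\ge0$, uses $\Omega(k(D+\log\log W)L)$ bits. If $s\le k-2$, it also uses*
$$\Omega\left(\frac{k\,L\log W}{(s+1)\log\frac{2k}{k-1-s}}\right)\text{ bits.}$$

Here $L=\Theta(\log\Delta)$. Both proofs encode independent random variables $Y_1,Y_2,\dots$ in a stream prefix of fixed length. If $M$ is the memory after that prefix, the space is at least
$$I(M;Y_1,Y_2,\dots)\ge\sum_jI(M;Y_j).\tag{3}$$
We start with the term responsible for the threshold.

**Lemma 12.** *The second bound of Theorem 11 holds, even on the line.*

*Proof.* Put
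$$\sigma=\min\{2s+1,k-1\},\qquad g=\Big\lfloor\frac{k-1}{\sigma}\Big\rfloor,\qquad\varphi=\Big\lceil\frac{13\alpha\sigma}{\sigma-s}\Big\rceil .$$
The hypothesis $s\le k-2$ ensures that $\sigma>s$. We have $g=\Omega(k/(s+1))$ and $\log\varphi=O(\log\frac{2k}{k-1-s})$.

Let $U$, $b$ and $J$ be the largest integers with
$$\varphi^{2U}\le W^{1/4},\qquad2^b\le W^{1/4},\qquad2kW^{2J}\le\Delta .$$
Since $\varphi^2=O(k^2)=O(W^{1/5})$, we have $U=\Theta(\log W/\log\varphi)$. Also $b=\Theta(\log W)$ and $J+1=\Theta(L/\log W)$.

*The prefix.* For $0\le j\le J$, scale $j$ has *sites* $2r,4r,\dots,2(k-1)r$, where $r=W^{2j}$. Fix $g$ disjoint groups of $\sigma$ sites at each scale.

For every scale $j$, exponent $u\in\{1,\dots,U\}$ and group $i$, the prefix has a slot. The slot consists of $2^b$ cells, each of length $\sigma\varphi^{2U}$. A uniformly random $b$-bit integer $Y$, independent for each slot, selects one cell. That cell receives $\varphi^{2u}$ copies of each site of group $i$. All other positions hold the origin. Slots are ordered by decreasing $j$ and then by decreasing $u$. The prefix has length $O(kL\sqrt W)=o(W)$.

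*A comparison.* Fix a slot $(j,u,i)$ and a cell number $y$. We use $M$ to decide whether $Y\ge y$. Let $r=W^{2j}$ and $\omega=\varphi^{2u-1}$. Place a *rival* at distance $r$ to the right of each site of group $i$, and continue the stream with:

- $\omega$ copies of each rival;
- $\varphi\omega$ copies of each scale-$j$ site outside group $i$;
- copies of the origin, until the window begins at cell $y$ of the slot.

All higher scales have now expired. The lower scales can be served from the origin at total cost at most $W\cdot2kr/W^2\le r$.

The origin, the $k-1$ sites and the $\sigma$ rivals are $k+\sigma$ locations with pairwise distances at least $r$. Call a location *missed* if no returned center is at distance less than $r/2$ from it. At least $\sigma-s$ locations are missed. Suppose that the output is correct.

If $Y\ge y$, then every location other than a rival has at least $\varphi\omega$ active copies. Opening these $k$ locations costs at most $\sigma\omega r+r\le2\sigma\omega r$. So at most $4\alpha\sigma/\varphi<(\sigma-s)/2$ of them are missed. Hence more than $(\sigma-s)/2$ rivals are missed.

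If $Y<y$, then each site of group $i$ has at most $2\omega/\varphi$ active copies. Opening the other $k$ locations costs at most $2\sigma\omega r/\varphi+r\le3\sigma\omega r/\varphi$. So at most $6\alpha\sigma/\varphi<(\sigma-s)/2$ rivals are missed.

Counting the missed rivals therefore decides whether $Y\ge y$ with probability at least $2/3$.

*The information bound.* Given the leading bits of $Y$, one comparison determines the next bit. Fano's inequality and the chain rule give $I(M;Y)\ge(1-H_2(1/3))\,b$, where $H_2$ is binary entropy. By (3), the space is $\Omega((J+1)\,U g\,b)$, which is the claimed bound. ∎

The remaining term persists for any $O(k)$ centers. Its factor $\log\log W$ arises because a cluster of a given cost may be light and distant, or heavy and near.

**Lemma 13.** *The first bound of Theorem 11 holds.*

*Proof.* Put $\kappa=\lfloor k/2\rfloor$, $\varphi=\lceil16\alpha\rceil$, $U=\lfloor\frac12\log_\varphi W\rfloor$ and $J=\lfloor\log_\varphi(\Delta/2k)\rfloor$. Place *stations* $o_i=4(i-1)\varphi^Je_1$ for $1\le i\le\kappa$.

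There are $\Omega(L)$ scales $j=J,J-1,\dots,U$. For each scale and each station, independently choose a uniform pair $(u,y)\in\{1,\dots,U\}\times\{1,2\}^D$. It defines a *satellite* consisting of $\varphi^u$ copies of the point $o_i+\varphi^{j-u}y$. There are $Q=U2^D$ choices.

Associate with each choice the open ball of radius $\varphi^{j-u}/2$ around its point. For fixed $j$, these $\kappa Q$ balls are disjoint. Indeed, balls with different $i$ or $u$ are separated in the first coordinate, and the others have centers $\varphi^{j-u}$ apart. Let $Y_j$ be the vector of choices at scale $j$.

Present the scales in decreasing order, each in a slot of length $\kappa\varphi^U$ padded with the origin $o_1$. This prefix has length at most $W$. To learn about $Y_j$, append copies of the origin until the window begins at slot $j$.

Opening the stations and the satellites of scale $j$ uses at most $k$ centers and costs at most
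$$\sum_{j'<j}2\kappa\varphi^{j'}\le4\kappa\varphi^{j-1}.$$
A satellite of scale $j$ whose ball contains no center costs at least $\varphi^j/2$. A correct output therefore hits the balls of at least $q=\lceil\kappa/2\rceil$ of these satellites.

Now fix any output, and let $h_i$ be the number of balls it hits at station $i$. Then $\sum_ih_i\le\beta k\le3\beta\kappa$. By the inequality of arithmetic and geometric means, the product of any $q$ of the $h_i$ is at most $(6\beta)^q$. The fraction of values of $Y_j$ for which this output can be correct is thus at most
$$2^\kappa(6\beta/Q)^q\le(24\beta/Q)^{\kappa/2}.$$
Fano's inequality gives
$$I(M;Y_j)\ge\frac23\cdot\frac\kappa2\log\frac{Q}{24\beta}-1=\Omega\big(k(D+\log\log W)\big).$$
Summing over the scales in (3) proves the lemma. ∎

Lemmas 12 and 13 prove Theorem 11. Together with Theorem 4, they locate the threshold exactly.

**Corollary 14.** *Fix $k\ge2$, $D\ge1$, $\alpha\ge\alpha_0$ and an integer $c\ge k$. Let $W\le\Delta\le2^{W^{1/10}/k}$. The optimal space of an $\alpha$-approximation with $c$ centers on $\{0,\dots,\Delta\}^D$ is*
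$$\Theta(\log W\cdot\log\Delta)\ \text{ bits if }c\le2k-2,\qquad\Theta(\log\log W\cdot\log\Delta)\ \text{ bits if }c\ge2k-1 .$$

## References

[1] B. Babcock, M. Datar, and R. Motwani. Sampling from a moving window over streaming data. In *SODA*, 2002.

[2] B. Babcock, M. Datar, R. Motwani, and L. O'Callaghan. Maintaining variance and k-medians over data stream windows. In *PODS*, 2003.

[3] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *ICALP*, 2005.

[4] D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Monotone minimal perfect hashing: Searching a sorted table with O(1) accesses. In *SODA*, 2009.

[5] M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Sliding window algorithms for k-clustering problems. In *NeurIPS*, 2020.

[6] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

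[7] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, and S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. In *APPROX*, 2018.

[8] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. Clustering on sliding windows in polylogarithmic space. In *FSTTCS*, 2015.

[9] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. Clustering problems on sliding windows. In *SODA*, 2016.

[10] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[11] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

[12] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6), 2002.

[13] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong. Improved sliding window algorithms for clustering and coverage via bucketing-based sketches. In *SODA*, 2022.

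[14] P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. In *SODA*, 2017.

[15] R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. In *SODA*, 2004.

[16] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[17] A. Meyerson. Online facility location. In *FOCS*, 2001.

[18] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[19] L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

[20] D. P. Woodruff, P. Zhong, and S. Zhou. Near-optimal k-clustering in the sliding window model. In *NeurIPS*, 2023.

[21] X. Zhu, Y. Tian, L. Huang, and Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.
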